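# Limits of componentwise stabilization of the Sherman–Morrison formula by nonadaptive linear schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi and Nakatsukasa bounded the residual of the Sherman–Morrison (SM) formula for $Bx=b$, $B=A+uv^T$, after one step of iterative refinement. Their bound differs from componentwise backward stability in two ways: it has a second-order term, and it has $|A|+|u||v|^T$ in place of $|B|$. We prove lower bounds for both terms. They apply to nonadaptive linear schemes, that is, fixed sequences of linear operations on $b$ whose coefficients may depend arbitrarily on the matrix, under worst-case rounding errors.

For a well-conditioned periodic bidiagonal matrix, every such scheme has worst-case componentwise backward error 1, in any precision. Our other results concern schemes that are exact in exact arithmetic, in the rounding model without a guard digit. For the same matrix, SM with one refinement step is optimal up to a dimension-dependent factor as the unit roundoff tends to zero. A rank-one update can raise the cost of first-order componentwise stability from $O(n\log n)$ to $\Omega(n^2/\log^4 n)$ operations. For a nonsingular diagonal matrix with a Gaussian update of large fixed rank $r$, the cost of first-order stability with a logarithmic constant is $n^{2-\Theta(1/r)}$ with high probability, although the Woodbury formula costs only $O(n)$.

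**Key words.** Sherman–Morrison formula; componentwise backward error; iterative refinement; lower bounds.

## 1. Introduction

Let $B=A+UV^T$ with $U,V\in\mathbb R^{n\times r}$. The Sherman–Morrison–Woodbury (SMW) identity
$$B^{-1}=A^{-1}-A^{-1}U(I+V^TA^{-1}U)^{-1}V^TA^{-1}$$
turns a fast solver for $A$ into a fast solver for $B$. The case $r=1$, with $B=A+uv^T$, is the SM formula. We ask whether componentwise backward stability can be carried from $A$ to $B$ in the same way, by this formula or by another one. The relevant measure is the Oettli–Prager backward error [14]
$$\omega(\hat x)=\max_i\frac{|b-B\hat x|_i}{(|B||\hat x|+|b|)_i},\qquad 0/0:=0,$$
which never exceeds 1.

Hashemi and Nakatsukasa [6] showed that SM is unstable and proposed adding fixed-precision iterative refinement (IR). After one step, their estimate [6, §4] has the form
$$|b-B\hat x|\le c_n\epsilon\big((|A|+|u||v|^T)|\hat x|+|b|\big)+O(\epsilon^2),\tag{1.1}$$
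where $\epsilon$ is the unit roundoff. To deduce $\omega=O(\epsilon)$, both terms must be dominated by a modest multiple of $\epsilon(|B||\hat x|+|b|)$. For the second-order term, [6] imposes a hypothesis of this kind. For the first-order term, one needs little cancellation between $A$ and $uv^T$. The case $r>1$ is left open there. A later paper [7] gives normwise bounds for SM and for a modified formula based on work of Govaerts [4].

One might hope to improve (1.1) by more refinement steps, a better formula or a better residual evaluation. We therefore consider all *nonadaptive linear schemes*: after unlimited preprocessing of the matrix, a fixed sequence of linear operations is applied to $b$. This class contains the formulas above with direct solvers for $A$, and substitution with any LU or QR factorization of $B$. It is closed under adding any fixed number of IR steps. Our results are as follows.

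1. For a periodic bidiagonal matrix with no cancellation between $A$ and $uv^T$, every scheme has worst-case error $\omega=1$ (Theorem 2.2).
2. For the same matrix, restrict attention to computed solutions with $\min_i|\hat x_i|\ge\mu\max_i|\hat x_i|$. As $\epsilon\to0$, the best possible error is of order $\min\{1,\epsilon+\epsilon^2/\mu\}$, with constants depending on $n$. One IR step attains it (Corollary 4.2).
3. There are well-conditioned $A$ and $B=A+uv^T$ for which a first-order componentwise bound costs $O(n\log n)$ operations for $A$. For $B$ it costs $\Omega(n^2/\log^4n)$, however large a constant is allowed in the bound (Theorem 5.2).
4. Let $A$ be sparse and let $U,V$ be Gaussian, with $r\ge3$ fixed. With high probability, a first-order bound with constant $\gamma$ needs at least $n^{2-27/r}\gamma^{-25}$ operations (Theorem 6.3). For nonsingular diagonal $A$, $O(n^{2-1/r})$ operations give $\gamma=O(\log n)$ (Proposition 6.4).

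All lower bounds are worst-case statements in a $(1+\delta)$ model. Result 1 holds in the standard model. Results 2–4 concern schemes that are exact in exact arithmetic, and they use the model without a guard digit [9, §2.4]. In that model the error in $y\pm z$ is bounded by $\epsilon(|y|+|z|)$, which is also the estimate used in [6, §4]. We do not cover methods whose coefficients or branches depend on $b$, such as Krylov methods, or techniques that use the bit structure of floating-point numbers. We make no claim about the normwise conjecture in [6].

Skeel [15] proved that one IR step makes Gaussian elimination componentwise stable under a scaling condition. Arioli, Demmel and Duff [1] explained why such conditions can fail for sparse problems. Results 1 and 2 show that this difficulty is shared by all schemes in our class. The closest lower bound we know is due to Miller [13], who showed that componentwise stability forces $n^3$ multiplications in matrix multiplication. Impossibility results for accurate polynomial evaluation are surveyed in [3]. We know of no earlier superlinear lower bound for componentwise stable solution with an update of fixed rank.

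Sections 5 and 6 borrow ideas from complexity theory. Lemma 5.1 is a weighted version, allowing cancellation, of the Nechiporuk–Mehlhorn–Pippenger bound for monotone circuits; see [11]. Exponents $2-\Theta(1/r)$ are familiar from range searching in the semigroup model [2], where subtraction is forbidden. Other borrowed ideas are credited where they are used.

**Notation.** Absolute values and inequalities are entrywise. The unit vectors are $\mathbf e_i$, the vector of ones is $\mathbf 1$, and $p(i)$ also denotes the $i$th entry of a vector $p$. Computed quantities carry a hat. The letters $c,C$ denote positive constants whose values may change.

## 2. Linear schemes and a source of instability

A *scheme* of length $S$ starts from $\xi_i=b_i$ for $1\le i\le n$ and computes
$$\xi_g=\sum_{e=(h\to g)}c_e\xi_h,\qquad g=n+1,\dots,n+S.$$
At most two *edges* $e$ enter each *node* $g$, and they come from nodes $h<g$. The coefficients $c_e$ are arbitrary real numbers independent of $b$. The output is $(\xi_{o(1)},\dots,\xi_{o(n)})$ for designated nodes $o(j)$.

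Rounding replaces $c_e$ by $c_e(1+\delta_e)$, where the $\delta_e$ are arbitrary subject to $|\delta_e|\le\epsilon$. The computed output is then $\hat x=X(\delta)b$ for a matrix $X(\delta)$. When this matrix is nonsingular we put $Y(\delta)=X(\delta)^{-1}$, so that $Y(\delta)\hat x=b$.

We speak of *single rounding* if $\delta_e=\delta_g$ for all edges entering $g$. This more restrictive model covers both the standard model and the fused multiply-add.

Instability arises when $Y(\delta)$ is nonzero at a position where $B$ vanishes.

**Lemma 2.1.** *Fix $\delta$. If $\omega(X(\delta)b)<1$ for every $b$, then $X(\delta)$ is nonsingular and $Y(\delta)$ has the same zero pattern as $B$.*

*Proof.* A nonzero $b$ in the kernel of $X(\delta)$ gives $\hat x=0$ and $\omega=1$. So $X(\delta)$ is nonsingular. Taking $b=Y\mathbf e_j$ gives $\hat x=\mathbf e_j$ and
$$\omega=\max_i\frac{|Y_{ij}-B_{ij}|}{|Y_{ij}|+|B_{ij}|}.$$
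This equals 1 if exactly one of $Y_{ij}$ and $B_{ij}$ is zero. ∎

Our first example is the periodic bidiagonal matrix
$$B=A+uv^T,\qquad A=I+\tfrac12\sum_{i<n}\mathbf e_i\mathbf e_{i+1}^T,\quad u=\mathbf e_n,\quad v=\tfrac12\mathbf e_1,\quad n\ge4.\tag{2.1}$$
Here $\kappa_2(A),\kappa_2(B)\le3$ and $|A|+|u||v|^T=|B|$. Back substitution with $A$ is componentwise backward stable for every right-hand side.

**Theorem 2.2.** *For the matrix (2.1), every scheme and every $\epsilon>0$, there are $b$ and admissible rounding errors with $\omega(\hat x)=1$. This holds even with single rounding.*

*Proof.* Suppose the claim fails under single rounding. By Lemma 2.1, $Y(\delta)$ has the pattern of $B$ for all admissible $\delta$.

Merge parallel edges and delete edges with coefficient zero. Distinct paths starting from a given node now contribute distinct monomials in the variables $1+\delta_g$. We can therefore fix $\delta$ with $\|\delta\|_\infty<\epsilon$ such that the linear dependence of one node on another is nonzero whenever a path joins them.

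No row of $Y$ has a single nonzero entry, so the same is true of $X$. Thus every output is reachable from at least two inputs. Among the nodes that reach an output, let $g$ be the first one reachable from more than one input. Each of its operands is reachable from at most one input. Hence the value of $g$ before rounding is $\ell^Tb$, where $\ell$ has exactly two nonzero entries.

Let $w\ne0$ be the derivative of the output with respect to $\xi_g$. Then
$$\partial Y/\partial\delta_g=-(Yw)(\ell^TY).$$
This matrix vanishes outside the pattern of $B$, and $Yw\ne0$. So $\ell^TY$ is supported in a set $\{i,i+1\}$, with indices modulo $n$.

However, $\ell^TY$ combines two rows of $Y$ with nonzero weights. If these rows are not adjacent, it has four nonzero entries. If they are rows $k$ and $k+1$, it is nonzero at positions $k$ and $k+2$, which are not adjacent when $n\ge4$. Both cases give a contradiction. ∎

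The next example, with a different matrix, shows that SM with IR can remain at $\omega=1$ in IEEE arithmetic. It can be checked by hand.

**Example 2.3.** In double precision with rounding to nearest, let $\eta=2^{-55}$ and
$$A=\begin{bmatrix}1&-1&0&0\\0&1&0&0\\0&0&1&1\\0&0&0&1\end{bmatrix},\quad u=\mathbf e_4,\quad v=\mathbf e_1-\mathbf e_2,\quad b=\begin{bmatrix}\eta\\1\\\eta^2\\\eta\end{bmatrix}.$$
The only inexact operations are $\mathrm{fl}(1+\eta)=1$ and $\mathrm{fl}(\eta^2\pm\eta)=\pm\eta$. SM returns $(1,1,-\eta,\eta)^T$, and one IR step gives $\hat x=(1,1,0,0)^T$. Every later residual is $(\eta,0,\eta^2,\eta)^T$. Its computed correction is $\eta\mathbf e_1$, which leaves $\hat x$ unchanged. The third equation gives $\omega=1$.

## 3. The growth factor and a conservation law

From now on the $\delta_e$ vary independently. A *solver for $B$* is a scheme with $X(0)=B^{-1}$. In asymptotic statements about $\epsilon$, the solver is fixed and $\epsilon\to0$.

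In exact arithmetic write $\xi_g=\ell_g^Tb=q_g^Tx$, so that $q_g=B^T\ell_g$. Let $w_g$ be the derivative of the output with respect to $\xi_g$, and put $p_g=Bw_g$. For an edge $e=(h\to g)$ define
$$\ell_e=c_e\ell_h,\qquad q_e=c_eq_h,\qquad p_e=p_g.$$
Input nodes have $\ell_i=p_i=\mathbf e_i$, and output nodes have $q_{o(j)}=\mathbf e_j$. For $g>n$ and any node $h$, the definition of a step and the chain rule give
$$\ell_g=\sum_{e\text{ into }g}\ell_e,\qquad p_h=\sum_{e\text{ out of }h}c_ep_e+\sum_{j:\,o(j)=h}B\mathbf e_j.\tag{3.1}$$

To first order,
$$Y(\delta)=B-\sum_e\delta_ep_eq_e^T+O(\epsilon^2).\tag{3.2}$$
We define the *growth factor* of the solver as the least $\gamma$ such that
$$\sum_e|p_e||q_e|^T\le\gamma|B|,\tag{3.3}$$
with $\gamma=\infty$ if there is none.

Since $b-B\hat x=(Y-B)\hat x$, a finite growth factor gives, for each fixed $b$,
$$|b-B\hat x|\le\gamma\epsilon(|B||\hat x|+|b|)+O(\epsilon^2).\tag{3.4}$$
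Conversely, suppose (3.4) holds with some constant $\gamma'$. Taking $x=\mathbf e_j$ and choosing the signs of the $\delta_e$ shows that $\gamma\le2\gamma'$. So the growth factor is the best first-order stability constant, up to a factor 2.

Our upper bounds use the standard first-order analysis of IR [15], [9, Ch. 12].

**Lemma 3.1.** *Suppose $B$ has a solver of length $S_1$. Suppose also that a scheme of length $S_2$ multiplies by $B$, with computed matrix $B+\Delta B$ satisfying $|\Delta B|\le\gamma_0\epsilon|B|+O(\epsilon^2)$. Then one IR step gives a solver of length $2S_1+S_2+2n$ with growth factor at most $\gamma_0+3$.*

*Proof.* The first solution is $\hat x_0=x+O(\epsilon)$. With diagonal matrices $|D_i|\le\epsilon I$, the computed residual and the final output are
$$\hat r=(I+D_1)b-(I+D_2)(B+\Delta B)\hat x_0=O(\epsilon),$$
$$\hat x=(I+D_3)\hat x_0+B^{-1}\hat r+O(\epsilon^2).$$
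Thus $B\hat x-b=(D_1B-D_2B-\Delta B+BD_3)x+O(\epsilon^2)$. Comparing with (3.2) and maximizing each entry over $\delta$ gives (3.3). ∎

All the remaining lower bounds come from one identity. Call $\phi:\mathbb R^n\to\mathbb R$ *homogeneous* if $\phi(t\ell)=t\phi(\ell)$ for all real $t$. Its failure to be additive at a node $g>n$ is
$$\partial\phi(g)=\phi(\ell_g)-\sum_{e\text{ into }g}\phi(\ell_e).$$
Let $W_\tau$ be the set of edges $h\to g$ with $h\le\tau<g$.

**Lemma 3.2.** *For homogeneous $\phi$ and $n\le\tau\le n+S$,*
$$\sum_{e\in W_\tau}p_e\phi(\ell_e)+\sum_{j:\,o(j)\le\tau}B\mathbf e_j\,\phi(\ell_{o(j)})=\sum_{i=1}^n\mathbf e_i\,\phi(\mathbf e_i)+\sum_{n<g\le\tau}p_g\,\partial\phi(g).$$

*Proof.* Multiply the second equation in (3.1) by $\phi(\ell_h)$, use $c_e\phi(\ell_h)=\phi(\ell_e)$, and sum over $h\le\tau$. Then subtract $p_e\phi(\ell_e)$ from both sides for every edge $e$ entering a node $g\le\tau$. ∎

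## 4. The second-order term: one refinement step is optimal

Theorem 2.2 does not say how large the unwanted entries of $Y(\delta)$ are. Further IR steps might conceivably reduce them to $O(\epsilon^3)$ or less. We show that they remain at least of order $\epsilon^2$, with a constant independent of the solver.

Assume that $B$ is nonsingular and that

**(H)** every row of $B$ has at least two nonzero entries, and the support of no row is contained in that of another.

Examples are (2.1), periodic tridiagonal matrices with $n\ge4$, and the five-point Laplacian on a rectangular grid of size at least $2\times2$.

Let $a$ be the smallest modulus of a nonzero entry of $B$, and write $\mathrm{off}_k(\ell)=\max_{m\ne k}|\ell(m)|$. By (H), every row of $B^{-1}$ has at least two nonzero entries. We can therefore choose $\theta>0$ such that
$$\mathrm{off}_k(\ell)\ge\theta|\ell(k)|\quad\text{for every row $\ell^T$ of $B^{-1}$ and every $k$},\tag{4.1}$$
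$$\theta\sum_{m\ne k}|B_{mj}|\le\tfrac12|B_{kj}|\quad\text{whenever }B_{kj}\ne0.\tag{4.2}$$

**Theorem 4.1.** *Let $B$ be nonsingular and satisfy (H). For every solver there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, some admissible $\delta$ and some position $(i,j)$ satisfy*
$$B_{ij}=0,\qquad |Y_{ij}(\delta)|\ge\frac{a\theta}{16n}\,\epsilon^2.$$

*Proof.* If $\gamma=\infty$, then (3.2) already gives an entry of order $\epsilon$ at a zero of $B$. Assume therefore that $\gamma<\infty$, so that
$$p_e(i)q_e(j)=0\quad\text{for all $e$ whenever }B_{ij}=0.\tag{4.3}$$
We find an early and a late set of edges whose errors interact.

*Choosing a time.* Define the homogeneous functions
$$\phi_k(\ell)=\operatorname{sign}(\ell(k))\max\{0,\ |\ell(k)|-\mathrm{off}_k(\ell)/\theta\}.$$
We have $|\phi_k(\ell)-\ell(k)|\le\mathrm{off}_k(\ell)/\theta$. Since $\ell\mapsto\ell(k)$ is additive and $\mathrm{off}_k$ is a seminorm,
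$$|\partial\phi_k(g)|\le\frac2\theta\sum_{e\text{ into }g}\mathrm{off}_k(\ell_e).\tag{4.4}$$
By (4.1), $\phi_k$ vanishes on all output forms $\ell_{o(j)}$. Entry $k$ of Lemma 3.2 therefore reads
$$\Phi_k(\tau):=\sum_{e\in W_\tau}p_e(k)\phi_k(\ell_e)=1+\sum_{n<g\le\tau}p_g(k)\,\partial\phi_k(g).$$
In particular $\Phi_k(n)=1$ and $\Phi_k(n+S)=0$. Let $\tau$ be the first time at which $\Phi_i(\tau)<\frac12$ for some $i$, and fix that $i$.

*The early edges.* Let $E$ consist of the edges that enter nodes $g\le\tau$ and have $p_e(i)\ne0$. By (4.4), $\sum_{e\in E}|p_e(i)|\,\mathrm{off}_i(\ell_e)>\theta/4$. Hence some $k\ne i$ satisfies
$$\sum_{e\in E}|p_e(i)\ell_e(k)|\ge\frac{\theta}{4(n-1)}.\tag{4.5}$$
By (H), there is $j$ with $B_{kj}\ne0=B_{ij}$. By (4.3), $q_e(j)=0$ for all $e\in E$.

*The late edges.* Let $F=\{f\in W_{\tau-1}:\phi_k(\ell_f)\ne0\}$. For $f\in F$ we have $\mathrm{off}_k(\ell_f)<\theta|\ell_f(k)|$, so (4.2) gives
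$$|q_f(j')|\ge\tfrac12|\ell_f(k)||B_{kj'}|>0\quad\text{whenever }B_{kj'}\ne0.$$
Thus the support of $q_f$ contains that of row $k$. By (H) and (4.3), $p_f=p_f(k)\mathbf e_k$. In particular $p_f(i)=0$, so $E$ and $F$ are disjoint. By the choice of $\tau$,
$$\sum_{f\in F}|p_f(k)q_f(j)|\ge\frac a2\,\Phi_k(\tau-1)\ge\frac a4.\tag{4.6}$$

*Their interaction.* Write $f\prec e$ if some path traverses $f$ and later $e$. Expanding $X(\delta)$ over paths and inverting gives
$$Y(\delta)=B-\sum_e\delta_ep_eq_e^T+\sum_{e,f}\delta_e\delta_f\,(\ell_e^Tp_f)\,p_eq_f^T-\sum_{f\prec e}\delta_e\delta_f\,t_{ef}\,p_eq_f^T+O(\epsilon^3),$$
with scalars $t_{ef}$ independent of $\delta$.

Set $\delta=0$ outside $E\cup F$. A product $p_e(i)q_f(j)$ can then contribute only if $e\in E$ and $f\in F$. Such a pair cannot have $f\prec e$, because $f$ enters a node $\ge\tau$ and $e$ enters a node $\le\tau$. Using $p_f=p_f(k)\mathbf e_k$, we obtain
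$$Y_{ij}(\delta)=\Big(\sum_{e\in E}\delta_ep_e(i)\ell_e(k)\Big)\Big(\sum_{f\in F}\delta_fp_f(k)q_f(j)\Big)+O(\epsilon^3).$$
Choose the errors on $E\cup F$ to be $\pm\epsilon$, with signs that make every summand nonnegative. By (4.5) and (4.6), the product is at least $a\theta\epsilon^2/(16(n-1))$. The claim follows for small $\epsilon$. ∎

For $0<\mu\le1$, let $\omega_\mu$ be the supremum of $\omega(\hat x)$ over all $b$ and admissible $\delta$ for which $\min_i|\hat x_i|\ge\mu\max_i|\hat x_i|>0$.

**Corollary 4.2.** *Let $B$ be the matrix (2.1). For every solver, all sufficiently small $\epsilon$ (depending on the solver) and all $\mu\in(0,1]$,*
$$\omega_\mu\ge\max\Big\{\frac\epsilon3,\ \frac{\epsilon^2}{\epsilon^2+384n\mu}\Big\}.$$
*SM followed by one IR step satisfies $\omega_\mu\le C_n\min\{1,\epsilon+\epsilon^2/\mu\}$ for small $\epsilon$.*

*Proof.* The rows of $B^{-1}$ are cyclic shifts of a multiple of $(1,-\frac12,\frac14,\dots)$. So we may take $a=\frac12$ and $\theta=\frac14$. Theorem 4.1 gives $|Y_{ij}|\ge\epsilon^2/(128n)$ at a zero of $B$.

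Choose $\hat x$ with $|\hat x_j|=1$ and all other entries of modulus $\mu$. Choose its signs so that every term of $\rho=((Y-B)\hat x)_i$ is nonnegative, and put $b=Y\hat x$. Then
$$\rho\ge\frac{\epsilon^2}{128n},\qquad (|B||\hat x|)_i=\tfrac32\mu,\qquad |b_i|\le\rho+\tfrac32\mu.$$
Hence $\omega\ge\rho/(\rho+3\mu)$, which gives the second lower bound.

For the first, put $\delta_e=\epsilon$ on the edges leaving inputs and $\delta_e=0$ elsewhere. Then $\hat x=(1+\epsilon)x$, and $x=\mathbf1$ gives $\omega=\epsilon/(2+\epsilon)$.

For the upper bound, the product $Ax+(v^Tx)u$ has $\gamma_0=O(1)$ because $|A|+|u||v|^T=|B|$. Lemma 3.1 and (3.2) give $|Y-B|\le C\epsilon|B|+C_n\epsilon^2\mathbf 1\mathbf 1^T$. Now use $(|B||\hat x|)_i\ge\mu\|\hat x\|_\infty$. ∎

Thus, for this matrix, a scaling condition $\mu\gtrsim\epsilon$ is needed for a guarantee $\omega=O(\epsilon)$, whichever solver is used.

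## 5. The first-order term: the cost of a rank-one update

We now disregard second-order terms and ask only for (3.4). By Lemma 3.1, this can be achieved in $O(n^2)$ operations by forming $B$ explicitly. We show that nearly this many can be necessary.

A *$k$-block* is the $0/1$ matrix of a set $L\times P$ of positions with $|L|=|P|=k$.

**Lemma 5.1.** *Suppose $B$ has a solver of length $S$ with growth factor at most $\gamma<\infty$, and let $2\le k\le n$. Then there is a nonnegative combination $G$ of $k$-blocks such that $G\le2\gamma|B|$ everywhere, and $G\ge|B|$ outside at most $kn+3k^2S$ positions.*

*Proof.* For $q\in\mathbb R^n$, let $\lambda$ be the $k$th largest modulus of its entries. Let $q^\sharp$ retain only the entries of modulus greater than $\lambda$, and put $\bar q=\min(|q|,\lambda)$. The map $q\mapsto q^\sharp$ is homogeneous, $q^\sharp$ has fewer than $k$ nonzero entries, and
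$$|q-q^\sharp|\le\bar q\le|q|.$$
For $0\le t<\lambda$, the set $\{j:|q(j)|>t\}$ has at least $k$ elements. Integrating its indicator over $t$ shows that $\bar q$ is a nonnegative combination of indicators of $k$-element sets. Hence
$$G=\sum_{g>n}\bar p_g\Big(\bar q_g+\sum_{e\text{ into }g}\bar q_e\Big)^T$$
is a nonnegative combination of $k$-blocks. By (3.1) and (3.3), $G\le2\gamma|B|$.

Put $d_g=q_g^\sharp-\sum_{e\text{ into }g}q_e^\sharp$. This vector has at most $3k$ nonzero entries. Since $q_g=\sum q_e$, it also satisfies $|d_g|\le\bar q_g+\sum\bar q_e$.

Apply Lemma 3.2 with $\tau=n+S$ and $\phi(\ell)=(B^T\ell)^\sharp(j)$, for each $j$. Since $\mathbf e_j^\sharp=\mathbf e_j$, we get
$$B=B^\sharp+\sum_{g>n}p_g^\sharp d_g^T+\sum_{g>n}(p_g-p_g^\sharp)d_g^T,$$
where $B^\sharp$ is formed row by row. The first two terms together have at most $kn+3k^2S$ nonzero entries. The last term is bounded in modulus by $G$. ∎

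The next construction combines two known devices. Dense circulants without large all-one submatrices were studied by Grinchuk and Sergeev [5]; we include a short existence proof. The idea of hiding cancellation under a large positive term appears in work of Hrubeš [10].

**Theorem 5.2.** *For every sufficiently large power of two $n$, there are circulant matrices $A$ and $B=A+uv^T$ with $\kappa_2(A),\kappa_2(B)\le3$ such that:*

1. *$A$ has a solver of length $O(n\log n)$ with growth factor $O(\log n)$;*
2. *every solver for $B$ with finite growth factor has length $\Omega(n^2/\log^4n)$.*

*Proof.* Put $s=5\log_2n$ and $k=s^2$. Let $D\subseteq\mathbb Z_n$ contain each element independently with probability $\frac12$.

Given $L,P\subseteq\mathbb Z_n$ of size $k$, draw $s$ elements independently and uniformly from each, and consider the $s^2$ differences. The expected number of ordered pairs of equal differences is at most $s^2+s^4/k=2s^2$. By the Cauchy–Schwarz inequality, some draw has at least $s^2/2$ distinct differences.

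There are at most $n^{2s}$ possible draws in total. So the probability that $P-L\subseteq D\cup\{0\}$ for some $L,P$ of size $k$ is at most $n^{2s}2^{1-s^2/2}=o(1)$. Fix $D$ with $|D|\ge n/3$ for which no such $L,P$ exist. Let $Z$ be the $0/1$ circulant with $Z_{ij}=1$ when $j-i\in D$.

The fast Fourier transform (FFT), written in real arithmetic, multiplies by $Z$ in $O(n\log n)$ steps. Choose $\lambda\ge1$ so that each entry of its computed matrix has error at most $\lambda\epsilon+O(\epsilon^2)$. Set
$$B=4n\lambda I+Z,\qquad A=B+\lambda\mathbf 1\mathbf 1^T,\qquad u=-\lambda\mathbf1,\quad v=\mathbf1.$$
Both matrices are within $2n\lambda$ of $4n\lambda I$ in the 2-norm, which gives the condition number bounds.

Evaluate $Ax$ as $4n\lambda x+Zx+\lambda(\mathbf1^Tx)\mathbf1$, using pairwise summation. The three matrices being added are nonnegative and $A\ge\lambda\mathbf 1\mathbf 1^T$, so $\gamma_0=O(\log n)$. The FFT also gives a solver for $A$ of length $O(n\log n)$. Lemma 3.1 proves the first claim.

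No $k$-block lies in the support of $B$. Therefore $G=0$ in Lemma 5.1, and $n^2/3\le kn+3k^2S$. This proves the second claim. ∎

## 6. Updates of fixed rank

Theorem 5.2 uses a dense $A$ and exact zeros in $B$. We now let $A$ be sparse, for instance a multiple of the identity, and take a random update. Small entries of $UV^T$ will play the role of zeros.

The idea is that the entries of $UV^T$ are smoothly distributed on every $k$-block. A combination of blocks therefore cannot follow the corner of $|t|$ at $t=0$, as Lemma 5.1 would require. Fourier smoothness of inner products is used in a related way by Hatami, Hosseini and Lovett [8].

We need two sampling lemmas. The first is an application of Maurey's empirical method.

**Lemma 6.1.** *Let a family of at most $n^5$ functions with values in $[-1,1]$ be given on a probability space. Let $z_1,\dots,z_n$ be independent sample points and let $0<\beta\le1$. With probability at least $1-1/n$, every convex combination $f$ of the family with*
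$$\Pr(f>\beta)\le\frac{2}{\beta^2n}$$
*exceeds $3\beta$ at no more than $C_0\beta^{-2}\log^2n$ sample points. Here $C_0\ge1$ is an absolute constant.*

*Proof.* Put $s=\lceil2\beta^{-2}\log(8n)\rceil$ and $t=\lceil6s\log_2n\rceil$. There are at most $n^{5s}$ averages $f'$ of $s$ members of the family, with repetitions allowed. Call $f'$ *light* if $\Pr(f'>2\beta)\le3/(\beta^2n)$.

A given light average exceeds $2\beta$ at $t$ or more sample points with probability at most $(9/(\beta^2t))^t\le2^{-t}$. So with probability at least $1-1/n$, no light average does so. Fix such a sample.

Given $f$ as in the statement, draw $f'$ using the weights of $f$. By Hoeffding's inequality, $|f'(z)-f(z)|>\beta$ has probability at most $1/(4n)$ for each $z$. By a union bound and Markov's inequality, some $f'$ is within $\beta$ of $f$ both at every $z_i$ and outside a set of measure $1/n$. This $f'$ is light, and it exceeds $2\beta$ at every sample point where $f>3\beta$. ∎

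**Lemma 6.2.** *Let $\nu$ be a probability measure. Let $T(u,v)\in[-1,1]$ be a kernel whose integral operator on $L^2(\nu)$ has norm at most $1/n$. Draw $u_1,\dots,u_n,v_1,\dots,v_n$ independently from $\nu$. Let $0<\beta\le\frac14$ and $k=\lceil C_0\beta^{-3}\log^2n\rceil$. With probability $1-O(1/n)$, the average of $T(u_i,v_j)$ over every $k$-block is at most $13\beta$.*

*Proof.* First draw an auxiliary pool $u'_1,\dots,u'_m$ from $\nu$, with $m=n^5$. Put $f_l=T(u'_l,\cdot)$ and $\Sigma=m^{-1}\sum_lf_l\otimes f_l$. Then $\|\mathbb E\Sigma\|\le n^{-2}$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|_{\rm HS}^2\le1/m$. So $\|\Sigma\|\le2n^{-2}$ with probability at least $1-1/n$.

On this event, the average $f$ of the $f_l$ over any set $\mathcal L$ of at least $m/n$ indices satisfies
$$\|f\|_{L^2}^2\le m\|\Sigma\|/|\mathcal L|\le2/n.$$
Hence $\Pr(f>\beta)\le2/(\beta^2n)$.

Now draw the $v_j$ and apply Lemma 6.1. Each such $f$ exceeds $3\beta$ at no more than $\beta k$ of them. So its average over any set $P$ of $k$ columns is at most $4\beta$. It follows that, for each $P$, the function
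$$f_P(u)=k^{-1}\sum_{j\in P}T(u,v_j)$$
exceeds $4\beta$ at fewer than $m/n$ points of the pool.

Next draw the $u_i$ uniformly from the pool. Apply Lemma 6.1 to the functions $T(\cdot,v_j)$, with $4\beta$ in place of $\beta$. Each $f_P$ exceeds $12\beta$ at no more than $\beta k$ of the $u_i$, so its average over any $k$ rows is at most $13\beta$.

Finally, the chosen pool indices are distinct with probability $1-O(n^{-3})$. Conditional on this, the $u_i$ and $v_j$ are independent with law $\nu$. ∎

We can now prove the lower bound for fixed rank.

**Theorem 6.3.** *Fix $r\ge3$ and let $\gamma=\gamma(n)\ge1$. Let $U,V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. With probability tending to 1 as $n\to\infty$, the following holds for every $A$ with at most $n^{1/r}$ nonzero entries per row. Every solver for $B=A+UV^T$ with growth factor at most $\gamma$ has length*
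$$S\ge n^{2-27/r}\gamma^{-25}.$$

*Proof.* Constants may depend on $r$. Put $M=UV^T$ and $N=n^{2/r}$.

Almost surely $M$ has no zero entry. Then every row of $B$ has at least two nonzero entries, so no output node is an input and $S\ge n$. We may therefore assume that the claimed bound exceeds $n$, which implies $N^{13}\gamma^{25}\le n$.

For a small constant $c_0\in(0,1)$ chosen below, set
$$\eta=c_0/\gamma,\qquad\sigma=\eta/N,\qquad\rho=\eta\sigma,\qquad\beta=\rho^2,\qquad k=\lceil C_0\beta^{-3}\log^2n\rceil.$$
Then $n\rho\to\infty$. For large $n$ we also have $\beta\le\frac14$, $k\le n$ and $n^{1/r}\le\beta k$.

*A test function.* Let $\psi_\sigma$ be the normal density with mean zero and variance $\sigma^2$. Its Fourier transform is $e^{-\sigma^2\alpha^2/2}$. Fix a smooth even function $0\le\zeta\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi$ be the function with Fourier transform
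$$(e^{-\sigma^2\alpha^2/2}-e^{-\rho^2\alpha^2/2})\,\zeta(\alpha/N),$$
and put $H=\psi_\sigma-\psi_\rho-\chi$.

As a function of $\alpha/N$, the transform of $\chi$ is supported in $[-2,2]$, and it and its first three derivatives are $O(\eta^2)$. Integration by parts gives
$$|\chi(t)|\le\frac{C\eta^2N}{(1+N|t|)^3},\qquad\text{hence}\qquad\int|t|\big(\psi_\rho(t)+|\chi(t)|\big)\,dt\le C\rho.\tag{6.1}$$

The transform of $H$ vanishes on $[-N,N]$ and is bounded in modulus by $e^{-\rho^2\alpha^2/2}$. So $\rho H(t)$ is a superposition of functions $e^{\mathrm i\alpha t}$ with $|\alpha|\ge N$, of total absolute weight at most $\rho\psi_\rho(0)\le1$.

Let $\nu$ be the standard Gaussian measure on $\mathbb R^r$. Its density is at most $(2\pi)^{-r/2}$. By Plancherel's theorem, the kernel $e^{\mathrm i\alpha u^Tv}$ therefore has operator norm at most $|\alpha|^{-r/2}$ on $L^2(\nu)$. Thus $T(u,v)=\rho H(u^Tv)$ has $|T|\le1$ and operator norm at most $N^{-r/2}=1/n$. By Lemma 6.2, with probability $1-o(1)$,
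$$\sum_{(i,j)\in R}\rho H(M_{ij})\le13\beta k^2\quad\text{for every $k$-block }R.\tag{6.2}$$

*Three averages.* The density of $M_{ij}$ is $\mathbb E\,\psi_{\|u\|_2}(t)$ with $u\sim\nu$. It is bounded above on $\mathbb R$ and bounded away from zero on $[-1,1]$. Together with (6.1), this gives the following estimates in expectation:
$$\begin{gathered}\sum_{i,j}|M_{ij}|\le Cn^2,\qquad\sum_{i,j}|M_{ij}|\psi_\sigma(M_{ij})\ge c\sigma n^2,\\ \sum_{i,j}|M_{ij}|\big(\psi_\rho(M_{ij})+|\chi(M_{ij})|\big)\le C\rho n^2.\end{gathered}\tag{6.3}$$

Terms in different rows and different columns are independent, and the terms of the last two sums are bounded by a constant. After division by $n^2$, the three sums therefore have variances $O(1/n)$, $O(\sigma/n)$ and $O(\rho/n)$. Since $n\rho\to\infty$, Chebyshev's inequality shows that (6.3) holds with probability $1-o(1)$, after adjusting $c$ and $C$. These constants do not depend on $c_0$.

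*Testing a solver.* Fix $U,V$ satisfying (6.2) and (6.3). Take any admissible $A$ and solver, and let $G$ be given by Lemma 5.1. Let $\Omega$ be the set of positions where $A$ vanishes. On $\Omega$ we have $G\le2\gamma|M|$.

A $k$-block $R$ has at most $\beta k^2$ positions outside $\Omega$. Hence (6.2) gives
$$\sum_{R\cap\Omega}\rho H(M_{ij})\le14\beta k^2\le28\beta|R\cap\Omega|.$$
Summing over the blocks that make up $G$, and using $\beta=\rho^2$, yields
$$\sum_\Omega G_{ij}H(M_{ij})\le28\rho\sum_\Omega G_{ij}\le C\gamma\rho n^2.\tag{6.4}$$

On the other hand, all but $2kn+3k^2S\le5k^2S$ positions lie in $\Omega$ and satisfy $G_{ij}\ge|M_{ij}|$. Since $|t|\psi_\sigma(t)\le1$, the estimates (6.3) give
$$\sum_\Omega G_{ij}H(M_{ij})\ge c\sigma n^2-5k^2S-C\gamma\rho n^2.\tag{6.5}$$

Now $\gamma\rho=c_0\sigma$. For small enough $c_0$, comparing (6.4) with (6.5) gives $5k^2S\ge c\sigma n^2/2$. Since $k=O(\gamma^{12}N^6\log^2n)$,
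$$S\ge\frac{c\,n^2}{\gamma^{25}N^{13}\log^4n}=\frac{c\,n^{2-26/r}}{\gamma^{25}\log^4n}.$$
This exceeds the claimed bound for large $n$. ∎

The theorem allows $A=2\|UV^T\|_2I$, for which $\kappa_2(A)=1$ and $\kappa_2(B)\le3$. So the cost is not caused by ill-conditioning.

The exponent has the right form. To show this we use Matoušek's partition theorem [12], which states the following. For fixed $d\ge2$ and $2\le s<m$, any $m$ points in $\mathbb R^d$ can be divided into classes of between $s$ and $2s$ points, each contained in a relatively open simplex, so that every hyperplane crosses $O((m/s)^{1-1/d})$ of the simplices. A hyperplane *crosses* a simplex if it meets the simplex without containing it.

**Proposition 6.4.** *Fix $r\ge3$. Let $A$ be diagonal, let $U,V\in\mathbb R^{n\times r}$ be arbitrary, and let $A$ and $B=A+UV^T$ be nonsingular. Then $B$ has a solver of length $O(n^{2-1/r})$ with growth factor $O(\log n)$.*

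*Proof.* We first multiply by $M=UV^T$. Let $u_i^T$ and $v_j^T$ be the rows of $U$ and $V$. Discard zero $v_j$, rescale the others, and merge proportional ones by summing the correspondingly scaled inputs. We may then assume that the $v_j$ are distinct points of an affine hyperplane, which has dimension $r-1$.

Partition these points with $s=\lceil n^{1/r}\rceil$. If there are at most $s$ points, multiply directly instead. Intersect the closure of each simplex with a cube containing all the points. This gives a polytope with $O(1)$ vertices $z_l$. Within each class write $v_j=\sum_l\lambda_{lj}z_l$ with $\lambda_{lj}\ge0$, and compute $y_l=\sum_j\lambda_{lj}x_j$. The total cost so far is $O(n)$.

Consider row $i$ and one class. If the hyperplane $u_i^Tv=0$ does not cross the simplex, the numbers $u_i^Tz_l$ are all nonnegative or all nonpositive. In this case we use $\sum_l(u_i^Tz_l)y_l$ as the contribution of the class. Otherwise we sum $M_{ij}x_j$ over the class directly. The cost per row is
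$$O\big(n/s+s(n/s)^{1-1/(r-1)}\big)=O(n^{1-1/r}).$$
With pairwise summation all paths have length $O(\log n)$. The paths between a given input and output have coefficient products of one sign. Hence $\gamma_0=O(\log n)$.

To multiply by $B$, halve it recursively into off-diagonal blocks and diagonal entries. Each off-diagonal block has rank at most $r$, so the construction applies to it. The total cost is still $O(n^{2-1/r})$, and $\gamma_0=O(\log n)$ now holds relative to $|B|$. The SMW formula gives a solver of length $O(n)$, and Lemma 3.1 completes the proof. ∎

**Summary and open problems.** Within the stated model, neither term of (1.1) can be improved in general at the cost of the SM formula. The second-order term persists at any cost, and replacing $|A|+|u||v|^T$ by $|B|$ can require nearly quadratic work.

The constants in Theorem 6.3 have not been optimized. The bound is superlinear only for $r>27$ and for $\gamma$ below a small power of $n$. It leaves open whether a growth factor of order $n$ is attainable at nearly linear cost for diagonal $A$ and fixed $r$. We also have not extended Sections 4–6 to single rounding, where compensated summation becomes available.

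## References

1. M. Arioli, J. W. Demmel and I. S. Duff, *Solving sparse linear systems with sparse backward error*, SIAM J. Matrix Anal. Appl. 10 (1989).
2. B. Chazelle, *Lower bounds for off-line range searching*, Discrete Comput. Geom. 17 (1997).
3. J. Demmel, I. Dumitriu, O. Holtz and P. Koev, *Accurate and efficient expression evaluation and linear algebra*, Acta Numer. 17 (2008).
4. W. Govaerts, *Stable solvers and block elimination for bordered systems*, SIAM J. Matrix Anal. Appl. 12 (1991).
5. M. I. Grinchuk and I. S. Sergeev, *Thin circulant matrices and lower bounds on the complexity of some Boolean operators*, Diskretn. Anal. Issled. Oper. 18 (2011).
6. B. Hashemi and Y. Nakatsukasa, *Instability of the Sherman-Morrison formula and stabilization by iterative refinement*, arXiv:2510.01696 (2025).
7. B. Hashemi and Y. Nakatsukasa, *Error bounds for the Sherman-Morrison formula and its modification with improved stability*, arXiv:2609.12266 (2026).
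8. H. Hatami, K. Hosseini and S. Lovett, *Sign rank vs discrepancy*, Proc. 35th Computational Complexity Conference (2020).
9. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
10. P. Hrubeš, *On ε-sensitive monotone computations*, Comput. Complexity 29 (2020).
11. S. Jukna and I. Sergeev, *Complexity of linear Boolean operators*, Found. Trends Theor. Comput. Sci. 9 (2013).
12. J. Matoušek, *Efficient partition trees*, Discrete Comput. Geom. 8 (1992).
13. W. Miller, *Computational complexity and numerical stability*, SIAM J. Comput. 4 (1975).
14. W. Oettli and W. Prager, *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math. 6 (1964).
15. R. D. Skeel, *Iterative refinement implies numerical stability for Gaussian elimination*, Math. Comp. 35 (1980).
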